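**A LOGARITHMIC BOUND IN THE DEGREE OF ASYMMETRY FOR THE TRAVELLING SALESMAN PROBLEM**

Claude

*Autonomous unpublished manuscript*

Let the distances of a travelling salesman problem be non-negative and satisfy the triangle inequality, and let an optimal tour become $\xi$ times as long when it is reversed. For every fixed $\varepsilon>0$, a tour of at most $1+\ln(1+\xi)+\varepsilon$ times the optimal length is found in deterministic polynomial time. A sharper estimate, which starts at $3/2+\varepsilon$, holds for small $\xi$. The earlier estimates in terms of the asymmetry grow linearly. An example shows that optimal tours of the symmetrized matrix cannot avoid this linear growth.

**1. Introduction.** Let $N=\{1,\ldots,n\}$ be a set of towns and $C=(c_{ij})$ a non-zero matrix of rational distances. We always assume that

$$c_{ii}=0,\qquad 0\le c_{ij}\le c_{ik}+c_{kj}\quad\text{for all } i,j,k. \tag{1}$$

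A tour $T$ is a directed cycle through all towns. Its length is $c(T)$, and $\bar T$ is the reversed tour. An algorithm has *ratio* $\lambda$ if its tour satisfies $c(T_{\rm appr})\le\lambda\,c(T_{\rm opt})$, where $T_{\rm opt}$ is a shortest tour.

Following Körner [9], we fix any shortest tour and measure the asymmetry by

$$\xi:=c(\bar T_{\rm opt})/c(T_{\rm opt})\ge 1 .$$

We have $\xi\le\varrho$ whenever the condition

$$c_{ij}\le\varrho\,c_{ji}\quad\text{for all } i\ne j \tag{2}$$

holds for $C$ or for one of the equivalent matrices $(c_{ij}-u_i+u_j)$. In particular, $\xi$ is at most the degree of asymmetry $\varrho^*$ of [9].

The main result of [9] turns a ratio $\lambda_s$ for symmetric problems into the ratio $\frac12(1+\xi)\lambda_s$ for asymmetric ones. In this paper we obtain the ratio $\lambda(\xi)+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$, where

$$\lambda(\xi):=\min\Big\{1+\ln(1+\xi),\ \ 1+\ln\frac{1+\xi}{2}+\frac{1+\xi}{4}\Big\}. \tag{3}$$

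For $1.001\le\xi\le77000$ and small $\varepsilon$, this is below all earlier bounds known to us, including those which do not depend on $\xi$. The comparison is made in Section 3.

**2. Cycles of nearly minimum length per gain.** Put $F:=C+C^T$. In this section we suppose that $f_{ij}>0$ for $i\neq j$, so that $F$ is a metric, and that each town $i$ has a positive rational weight $w_i$.

Paths and cycles are directed and repeat no town. They are *trivial* if they have only one town. The lengths of a path or cycle $Q$ with respect to $C$ and $F$ are $c(Q)$ and $f(Q)$. Skipping towns of a cycle increases neither length. For a non-empty set, a path or a cycle $X$, let $w(X)$ be the total weight of its towns, and define its *gain* by

$$g(X):=w(X)-\max_{i\in X}w_i .$$

We look for a cycle $Z$ with a small quotient $c(Z)/g(Z)$. Fix an integer $q\ge4$ and put $\delta:=1/q$ and $\eta:=3\delta$. The *mass* of a path $B$ is $m(B):=f(B)+w(B)$.

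Definition. A path $B$ from $a$ to $b$ is *folded* if

$$f_{ab}+\max_{i\in B}w_i<\delta\,m(B).$$

A path is *straight* if none of its subpaths, including the path itself, is folded.

LEMMA 1. *Suppose that some cycle $Y$ satisfies*

$$\psi(Y):=(1-\eta)g(Y)-c(Y)-\eta f(Y)>0. \tag{4}$$

*Then there are a cycle $Z$ and a heaviest town $r$ of $Z$ such that:*

(a) *the path $Z-r$ is the concatenation of one or two disjoint straight paths,*

(b) *$g(Z)-c(Z)>\delta m_0$, where $m_0$ is the sum of the masses of these paths.*

Proof. Choose $Y$ with (4) and with as few towns as possible. It is not trivial. Let $y$ be a heaviest town of $Y$, and let $P:=Y-y$. If $P$ is straight, we take $Z=Y$ and $r=y$, since

$$g(Y)-c(Y)>\eta\big(g(Y)+f(Y)\big)\ge\delta\,m(P).$$

Otherwise let $A$ be an inclusion-minimal folded subpath of $P$, say from $a$ to $b$. A trivial path is not folded, so $a\ne b$. Let $Y'$ arise from $Y$ by skipping all towns of $A$. Since $Y'$ contains $y$, we have $g(Y)-g(Y')=w(A)$. We can form $Y'$ by replacing $A$ with the arc $ab$ and then skipping $a$ and $b$. Hence

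$$c(Y)-c(Y')\ge c(A)-c_{ab},\qquad f(Y)-f(Y')\ge f(A)-f_{ab}.$$

By the choice of $Y$ we have $\psi(Y')\le0$, and therefore

$$0<\psi(Y)-\psi(Y')\le w(A)-c(A)-\eta\,m(A)+c_{ab}+\eta f_{ab}.$$

Close $A$ to a cycle $Z$ by the arc $ba$, and let $r$ be a heaviest town of $A$. Using the last inequality and the fact that $A$ is folded, we get

$$\begin{aligned}g(Z)-c(Z)&=w(A)-w_r-c(A)-c_{ba}\\&>\eta\,m(A)-(1+\eta)f_{ab}-w_r>(\eta-2\delta)\,m(A)=\delta\,m(A).\end{aligned}$$

The path $Z-r$ consists of the part of $A$ after $r$, followed by the part before $r$. Each non-empty part is a proper subpath of $A$, and is thus straight. Their masses add up to at most $m(A)$. ∎

The next two lemmas cut paths at distance levels which few arcs cross, and recover them by dynamic programming. This method goes back to Blum et al. [2] and was developed by Traub, Vygen and Zenklusen [13]. The closest version is that of Li [10], who reduces the asymmetric path problem to the tour problem. Repeated division into slabs, the count of subpaths by boundary levels, and a table indexed by pairs of end towns all occur there. In our problem the set of towns to be visited is unknown. Straightness will ensure that a bounded number of rounds suffices.

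Fix a town $r$ for which $W:=\{i\ne r:\ w_i\le w_r\}$ is non-empty. A *shell* with centre $h\in W$ is a set

$$\{i\in W:\ \alpha<f_{hi}\le\beta\},\qquad-\infty\le\alpha<\beta\le\infty .$$

Let $\mathcal S_k$ be the family of all non-empty intersections of at most $k$ shells. It contains $W$, has $n^{O(k)}$ members, and can be listed in polynomial time for fixed $k$.

Now let one or two disjoint straight paths in $W$ be given, with total mass $m_0$. The *pieces* of a set $U\subseteq W$ are the maximal subpaths of these paths that lie in $U$. Let $\mu(U)$ be the total mass of the non-trivial pieces of $U$.

Definition. A set is *$k$-simple* if it belongs to $\mathcal S_k$ and has at most $k$ pieces. A *$k$-dissection* of $U$ is a binary tree of $k$-simple sets with root $U$, in which each inner node is the disjoint union of its two children.

LEMMA 2. *Let $z:=\lceil4q\ln q\rceil$ and $k:=(18q)^{2^z}$. Then $W$ has a $k$-dissection whose leaves $X$ satisfy $\sum_X\mu(X)\le\delta m_0$.*

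Proof. We first show that every $l$-simple set $U$ has a $9ql^2$-dissection whose leaves satisfy

$$\sum_X\mu(X)\le(1-\delta/4)\,\mu(U). \tag{5}$$

Let $B_1,\ldots,B_p$, with $p\le l$, be the non-trivial pieces of $U$. If $p=0$, the tree with the single node $U$ suffices. Otherwise let $h_\nu$ be a heaviest town of $B_\nu$, and put $d_\nu:=\max_{i\in B_\nu}f_{h_\nu i}$. The ends of $B_\nu$ have $F$-distance at most $2d_\nu$, and $B_\nu$ is not folded. Thus

$$w_{h_\nu}+d_\nu\ge\tfrac12\delta\,m(B_\nu). \tag{6}$$

For $t\ge0$ consider the ball $K_\nu(t):=\{i\in W:\ f_{h_\nu i}\le t\}$. An arc *crosses* a ball if exactly one of its ends lies in it. Put $M:=4ql$, and call a ball *light* if at most $M$ arcs of $B_1,\ldots,B_p$ cross it.

The values of $t$ for which an arc $ij$ crosses $K_\nu(t)$ form an interval of length $|f_{h_\nu i}-f_{h_\nu j}|\le f_{ij}$. Hence, for each $\nu$, the values of $t$ for which $K_\nu(t)$ is not light have measure at most $\mu(U)/M$. The ball $K_\nu(0)=\{h_\nu\}$ is crossed by at most two arcs, so it is light.

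We build the tree from the root $U$ in phases $\nu=1,\ldots,p$. In phase $\nu$, as long as a current leaf has towns both inside and outside some light ball $K_\nu(t)$, we split it along this ball.

Every node has the form $X=U\cap S_1\cap\ldots\cap S_p$, where $S_\nu$ is a shell with centre $h_\nu$ whose finite bounds are radii of light balls. So $X\in\mathcal S_{2l}$. Remove from the pieces of $U$ the arcs which cross one of these at most $2p$ balls. At most $l+2pM\le9ql^2$ paths remain, and each of them lies entirely inside or entirely outside $X$. Hence $X$ is $9ql^2$-simple.

Call an arc *cut* if its ends lie in different leaves of the finished tree. Every arc of $B_\nu$ which crosses a light ball is cut. For each $t\in[0,d_\nu)$ some arc of $B_\nu$ crosses $K_\nu(t)$. Consequently the cut arcs of $B_\nu$ have total $F$-length at least $d_\nu-\mu(U)/M$. Moreover, $\{h_\nu\}$ is a leaf. The non-trivial pieces of the leaves are therefore disjoint subpaths of $B_1,\ldots,B_p$ which avoid all cut arcs and all towns $h_\nu$. By (6),

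$$\sum_X\mu(X)\le\mu(U)-\sum_{\nu=1}^p\Big(w_{h_\nu}+d_\nu-\frac{\mu(U)}M\Big)\le\Big(1-\frac\delta2+\frac\delta4\Big)\mu(U).$$

This is (5).

The set $W$ is 2-simple, and $\mu(W)\le m_0$. Starting from $W$, we apply the construction to all current leaves, in $z$ rounds. The parameters $l_0=2$, $l_{s+1}=9ql_s^2$ satisfy $9ql_s=(18q)^{2^s}$, so all nodes are $k$-simple. Finally, $(1-\delta/4)^z\le e^{-z/(4q)}\le\delta$. ∎

LEMMA 3. *For fixed $q$ there is a polynomial-time algorithm which either finds a cycle $Z$ with $g(Z)>c(Z)$ or reports failure. It does not fail if some cycle satisfies* (4).

Proof. Take $k$ from Lemma 2. A *system* in $U$ is a possibly empty set of at most $k$ disjoint paths in $U$. Its *type* is the set of the pairs (first town, last town) of its paths. Its *value* is the sum of $w(B)-c(B)$ over its paths $B$.

For each $r$ with $W\neq\emptyset$, we treat the sets $U\in\mathcal S_k$ in order of increasing size. The candidates for $U$ are:

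(i) all systems in $U$ with at most $k$ towns altogether;

(ii) for each partition of $U$ into $U_1,U_2\in\mathcal S_k$, all systems that arise from the union of a system stored for $U_1$ and one stored for $U_2$ by adding zero or more arcs, each from the end of one path to the start of another.

For each type that occurs we store one candidate of largest value. At the end, every stored system for $W$ that consists of one path is closed to a cycle through $r$. If one of these cycles has $g>c$, we return it. There are $n^{O(k)}$ sets, types and candidates, so the time is polynomial.

Suppose that (4) holds for some cycle. Take $Z$, $r$ and the straight paths from Lemma 1, and the dissection from Lemma 2. Let $Z'$ arise from $Z$ by skipping all towns in non-trivial pieces of leaves. These towns weigh at most $\delta m_0$, and $r$ remains. Thus

$$g(Z')\ge g(Z)-\delta m_0>c(Z)\ge c(Z').$$

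In particular, the path $P':=Z'-r$ is not empty.

For a node $U$ of the dissection, let $\Sigma(U)$ consist of the maximal subpaths of $P'$ in $U$. The remaining towns of any one piece of $U$ are consecutive on $P'$. So $\Sigma(U)$ has at most $k$ paths and is a system. We claim that a system of the same type and of at least the same value is stored for $U$.

If $U$ is a leaf, only its trivial pieces remain, and $\Sigma(U)$ is a candidate of kind (i). If $U$ has children $U_1$ and $U_2$, then $\Sigma(U)$ arises from $\Sigma(U_1)\cup\Sigma(U_2)$ by adding arcs between ends of paths. Add the same arcs to the two stored systems given by induction. Since $U_1\cap U_2=\emptyset$, this yields a candidate of kind (ii) with the required type and value. The claim follows.

For $U=W$ we obtain a stored path $P''$ with the same ends as $P'$ and at least its value. Let $Z''$ be its closure through $r$. As $r$ is a heaviest town of $Z''$, we have $g(Z'')=w(P'')$. Hence $g(Z'')-c(Z'')\ge g(Z')-c(Z')>0$. ∎

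LEMMA 4. *For fixed $q$ and $n\ge2$ one can find in polynomial time a non-trivial cycle $Z$ such that every non-trivial cycle $Y$ satisfies*

$$\frac{c(Z)}{g(Z)}\le\frac{1+\eta}{1-\eta}\cdot\frac{c(Y)+\eta f(Y)}{g(Y)} .$$

Proof. On non-trivial cycles the quotient $c/g$ lies between the positive numbers $\min_{i\ne j}f_{ij}/w(N)$ and $n\max c_{ij}/\min w_i$. Start with any such cycle $Z$. Put

$$\theta:=\frac{c(Z)}{(1+\eta)\,g(Z)}$$

and apply Lemma 3 with the weights $\theta w_i$. If a cycle is found, it is non-trivial and its quotient is less than $\theta$. We then replace $Z$ by it and repeat.

Each repetition divides the quotient by more than $1+\eta$, so failure occurs after polynomially many steps. At that moment $(1-\eta)\theta g(Y)\le c(Y)+\eta f(Y)$ holds for all $Y$, which is the assertion. ∎

**3. The asymmetric case.** Under condition (2), Frieze, Galbiati and Maffioli [4] derived the ratio $\frac32\varrho$ from the algorithm of Christofides [3]. Körner [9] applied an arbitrary symmetric algorithm to $F$ and obtained $\frac12(1+\xi)\lambda_s$; see also [7]. For $\lambda_s=\frac32$ this gives $\frac34(1+\varrho)$, a bound which also occurs in Behrendt et al. [1]. The value of $\lambda_s$ has since been lowered to about $\frac32-10^{-34}$ ([8], [5]).

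The first constant ratio for all matrices with (1) is due to Svensson, Tarnawski and Végh [11]. It was reduced to $22+\varepsilon$ by Traub and Vygen [12], to less than $15$ by Vygen [14], and to about $12.2604$ by Hajiaghayi and Yun [6].

Our algorithm repeatedly chooses a cycle and keeps only one of its towns. This scheme comes from [4]; a variant with cycles of minimum mean length is due to Kleinberg and Williamson (see [15], Exercise 1.3). We weigh each cycle against the spanning tree edges which it makes unnecessary. That principle, and the integral in the proof of Lemma 6, come from Zelikovsky's relative greedy method for Steiner trees [16].

Algorithm

S1: Form $F=C+C^T$. While $f_{ij}=0$ for two different towns, delete $j$. Denote the set of remaining towns by $N_0$.

S2: Find a minimum spanning tree on $N_0$ with respect to $F$, and choose a root. For every other town $i$, let $w_i$ be the $F$-length of the edge to its parent. Give the root the largest of these weights.

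S3: For $s=0,1,\ldots$, while $|N_s|\ge2$, find a cycle $Z_s$ by applying Lemma 4 to $N_s$. Obtain $N_{s+1}$ from $N_s$ by deleting the towns of $Z_s$ except for one heaviest town.

S4: For each set $N_s$, including the first and the last, complete $Z_0,\ldots,Z_{s-1}$ to a tour $T_s$ of $N_0$ by Lemma 5 below.

S5: Take a shortest $T_s$. Undo the deletions of S1 in reverse order, inserting $j$ directly after $i$. The result is $T_{\rm appr}$.

If $f_{ij}=0$, then by (1) the towns $i$ and $j$ have equal rows and equal columns in $C$. So the insertions in S5 cost nothing. Also $|N_0|\ge2$, because $C\ne0$.

Put $g_s:=g(N_s)$. Then $g_0$ is the $F$-length of the tree, and the last $g_s$ is zero. The largest weight in $N_s$ does not depend on $s$, so $g(Z_s)=g_s-g_{s+1}$.

LEMMA 5. *For each $s$ one can find in polynomial time a tour $T_s$ of $N_0$ such that, for every tour $T$ of $N_0$,*

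$$c(T_s)\le\sum_{\nu<s}c(Z_\nu)+\min\big\{g_s,\ \tfrac12g_s+\tfrac14f(T)\big\}.$$

Proof. Consider the directed multigraph on $N_0$ formed by $Z_0,\ldots,Z_{s-1}$. By induction on $s$, each of its components contains exactly one town of $N_s$, and this is a heaviest town of the component.

In each component which does not contain the root, choose a town of least depth in the tree and take the edge to its parent. Let $E$ be the set of these edges. Each of them leads to a component of smaller least depth, so $E$ connects all components. The $F$-length of the edge chosen for a component is at most the weight of its town in $N_s$. The component of the root contributes no edge, and its town in $N_s$ has the largest weight. Hence $f(E)\le g_s$.

As in [3], let $J$ be a perfect matching of minimum $F$-length on the towns of odd degree in $E$. The forest $E$ contains edge-disjoint paths which pair off these towns, so $f(J)\le f(E)$. Skipping all other towns in $T$ leaves the union of two perfect matchings, so also $f(J)\le\frac12f(T)$.

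All degrees in the multigraph $E+J$ are even. Orient it so that in-degree and out-degree agree at every town. The $C$-lengths of this orientation and of its reverse add up to $f(E)+f(J)$. Add the shorter one to $Z_0,\ldots,Z_{s-1}$. The resulting directed multigraph is connected and Eulerian, and its length is at most

$$\sum_{\nu<s}c(Z_\nu)+\tfrac12\big(f(E)+f(J)\big).$$

Skipping repeated towns in an Euler circuit gives $T_s$. ∎

LEMMA 6. *For fixed $q$ the algorithm runs in polynomial time, and*

$$c(T_{\rm appr})\le\kappa\,\lambda(\xi)\,c(T_{\rm opt}),\qquad\text{where}\quad\kappa:=\frac{1+\eta}{1-\eta}\,\big(1+\eta(1+\xi)\big).$$

Proof. Step S3 chooses at most $n-1$ cycles, so the running time follows from Lemmas 4 and 5.

Put $v:=c(T_{\rm opt})$ and $\tau:=1+\xi\ge2$. Let $T$ arise from $T_{\rm opt}$ by skipping the towns outside $N_0$. Then $c(T)\le v$ and $g_0\le f(T)\le\tau v$. In Lemma 4 we may take for $Y$ the cycle obtained from $T$ by skipping the towns outside $N_\nu$. Its gain is $g_\nu$, and hence

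$$c(Z_\nu)\le\frac{\kappa v}{g_\nu}\,(g_\nu-g_{\nu+1}). \tag{7}$$

Let $\alpha\in\{\frac12,1\}$, and let $s$ be the first index with $\alpha g_s\le\kappa v$. For $\nu<s$ and $0<x\le g_\nu$ we have $\kappa v/g_\nu\le\min\{\alpha,\kappa v/x\}$. For $0<x\le g_s$ this minimum equals $\alpha$. Since $\kappa\ge1$ and $\alpha\tau\ge1$, inequality (7) gives

$$\begin{aligned}\sum_{\nu<s}c(Z_\nu)+\alpha g_s&\le\int_0^{g_0}\min\Big\{\alpha,\frac{\kappa v}x\Big\}\,dx\\&\le\kappa\int_0^{\tau v}\min\Big\{\alpha,\frac vx\Big\}\,dx=\kappa v\,\big(1+\ln(\alpha\tau)\big).\end{aligned}$$

We combine this with Lemma 5. The choices $\alpha=1$ and $\alpha=\frac12$ yield, respectively,

$$c(T_{\rm appr})\le\kappa v(1+\ln\tau),\qquad c(T_{\rm appr})\le\kappa v\Big(1+\ln\frac\tau2\Big)+\frac{\tau v}4 .$$

By (3) the assertion follows. ∎

If an upper bound on $\xi$ is fixed, then $\kappa$ is as close to 1 as desired for large $q$. To dispense with such a bound we use the theorem of Traub and Vygen [12]: for each fixed $\varepsilon'>0$ there is a deterministic polynomial-time algorithm of ratio $22+\varepsilon'$ for all matrices satisfying (1).

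THEOREM. *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm which, for every non-zero matrix $C$ satisfying* (1), *finds a tour of length at most*

$$\big(\lambda(\xi)+\varepsilon\big)\,c(T_{\rm opt})\le\big(1+\ln(1+\xi)+\varepsilon\big)\,c(T_{\rm opt}).$$

*The algorithm need not know $\xi$. Under condition* (2) *its ratio is at most $\lambda(\varrho)+\varepsilon$.*

Proof. Choose $q$, depending only on $\varepsilon$, such that $\kappa\le1+\varepsilon/23$ whenever $1+\xi\le e^{22}$. Run our algorithm and that of [12] with $\varepsilon'=1$, and keep the shorter tour.

If $1+\xi\le e^{22}$, then $\lambda(\xi)\le23$, and Lemma 6 gives the ratio $\lambda(\xi)+\varepsilon$. Otherwise $\lambda(\xi)>23$, and the second tour suffices. The last statement holds because $\lambda$ is increasing. ∎

The new estimate compares with the earlier ones as follows.

1. With $\sigma:=\frac12(1+\xi)$, formula (3) gives
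$$\tfrac34(1+\xi)-\lambda(\xi)\ge\sigma-1-\ln\sigma .$$
The right-hand side is positive for every $\xi>1$. Its quotient by $\sigma$ increases with $\sigma$ and exceeds $10^{-7}$ at $\xi=1.001$. So for $\xi\ge1.001$ we have $\lambda(\xi)<\frac12(1+\xi)\lambda_s$ for every $\lambda_s\ge\frac32-10^{-7}$, and in particular for the values from [8] and [5].

2. For $\xi\le77000$ we have $\lambda(\xi)<12.26$, which is below the ratio of [6].

Some rounded values, with $\varepsilon$ omitted, are:

| $\xi$ | 1.5 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| better of [9] and [6] | 1.875 | 2.250 | 3.000 | 4.500 | 8.250 | 12.260 |
| $\lambda(\xi)$ | 1.848 | 2.099 | 2.386 | 2.792 | 3.398 | 5.615 |

**4. The limits of symmetrization.** The linear growth of the estimate in [9] persists even if the symmetric problem is solved exactly.

LEMMA 7. *Let $\varrho>1$ and $0<\gamma<\frac12(1+\varrho)$ be rational. There is a matrix $C$ satisfying* (1) *and* (2) *such that every tour $T$ which is optimal for $F$ has*

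$$\min\{c(T),c(\bar T)\}\ge\gamma\,c(T_{\rm opt}).$$

Proof. Take an integer $p\ge1+\varrho$, and let the towns be the residues modulo $n:=2p+1$. Allow *short* steps $i\to i+1$ of length 1 and $i\to i-1$ of length $\varrho$, and *long* steps $i\to i\pm p$ of length $\gamma$. Let $c_{ij}$ be the length of a shortest walk from $i$ to $j$. Then (1) holds. Reversing a walk multiplies its length by at most $\varrho$, which gives (2). The forward short steps show that $c(T_{\rm opt})\le n$.

For $i\ne j$, the entry $f_{ij}$ is the least length of a closed walk through $i$ and $j$. If such a walk has no long step, it uses both kinds of short steps or at least $n$ steps. If it has exactly one long step, it needs at least $p$ short steps. In both cases its length is at least $1+\varrho>2\gamma$. With two or more long steps its length is at least $2\gamma$, and equality requires that it consist of exactly two long steps.

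Thus $f_{ij}\ge2\gamma$, with equality precisely for $j=i\pm p$, and then $c_{ij}=c_{ji}=\gamma$. Since $p$ and $n$ are coprime, $(0,p,2p,\ldots)$ is a tour. Hence every tour optimal for $F$ uses only arcs $i\to i\pm p$, and its $C$-length is $\gamma n$ in both directions. ∎

For $\varrho\ge4.4$ we have $1+\ln(1+\varrho)<\frac12(1+\varrho)$. In this range, and for small $\varepsilon$, our polynomial-time algorithm therefore has a better worst-case ratio than the method of [9] has with an exact solver for $F$.

**5. Concluding remarks.** For the value $\varrho^*\approx2$, which is reported in [9] for practical problems, the guarantee falls from about $2.25$ to about $2.10$. The improvement is theoretical, since the exponent $k$ in the running time is doubly exponential in $q\ln q$.

The earlier bounds remain better when $\xi$ is extremely close to 1 or very large, and all of them can be kept by running the algorithms side by side. Our estimate refers to the optimal tour and gives no bound on the integrality gap of the subtour relaxation. We do not know whether (3) is sharp for the algorithm of Section 3.
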